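# When Do Insertions Matter? Deciding the Equivalence of Loosely-Exact and CM-Complete Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its integrity constraints can be repaired by deleting facts (the *CM-complete* semantics), or by deleting and inserting facts (the *loosely-exact* semantics). The two semantics are known to give the same consistent answers on a few classes of schemas. This paper asks whether they agree, on every database, for a *given query*, and whether this can be decided. Queries are unions of conjunctive queries without constants or comparisons, and each relation has at most one key. For keys and foreign keys, we characterize the queries on which the semantics agree and show that recognizing them is PSPACE-complete. For keys and safe foreign superkeys, we give a second characterization, which can be tested in PSPACE. The problem is also decidable for keys and arbitrary acyclic inclusion dependencies. When cycles are allowed, it is undecidable for keys with non-key-conflicting dependencies, and for keys with foreign keys and safe foreign superkeys together. Finally, it is undecidable for a fixed two-atom query under one key, comparison-free denial constraints, and a single acyclic unary inclusion dependency, although query answering itself is decidable there.

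**Keywords:** Consistent Query Answering, Database Repairs, Inclusion Dependencies, Decidability

## 1 Introduction

Data gathered from autonomous sources often violate the constraints of the schema under which they are integrated. *Consistent query answering* (CQA) deals with this by returning the answers that hold in every minimal repair of the data (Arenas et al. 1999). The result depends on which repair actions are allowed. The loosely-exact semantics admits insertions and deletions (Calì et al. 2003), and may produce infinitely many repairs. The CM-complete semantics admits deletions only (Chomicki and Marcinkowski 2005), and is much easier to implement.

Manna et al. (2011) encode the CM-complete semantics in Answer Set Programming (ASP). They reuse the encoding for the loosely-exact semantics in four cases where they prove that the two agree:

- denial constraints alone;
- inclusion dependencies alone;
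- keys with safe foreign keys;
- keys with foreign keys, on data that satisfy the keys.

None of these conditions looks at the query. A single foreign key on a non-key attribute already takes a schema outside the first three cases, and yet many queries over such a schema are unaffected by insertions. It is therefore natural to ask:

> Given a schema and a query, can one decide whether the two semantics return the same answers on every database?

We call such a query *insertion-invariant*. These are exactly the queries for which a deletion-only system, such as the ASP encoding above, always computes the loosely-exact answers. To our knowledge the question has not been studied. We consider unions of conjunctive queries without constants or comparisons, and at most one key per relation. Our contributions are the following.

- For keys and foreign keys, possibly composite and cyclic, invariance is equivalent to a containment test and is PSPACE-complete. In this class, the safety condition of Manna et al. is also necessary for all queries to be invariant.
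- For keys and safe foreign superkeys, a query is invariant exactly when its answers survive the forced insertion of one fact. This can be tested in PSPACE.
- For *feedback-free* schemas, which include keys with arbitrary acyclic inclusion dependencies, a non-invariant query has a counterexample of exponential size. Hence invariance is decidable.
- With keys and cyclic dependencies, invariance is undecidable for the non-key-conflicting class, and for the union of the first two classes above.
- With denial constraints, one acyclic unary inclusion dependency makes invariance undecidable, although CQA is decidable there under both semantics.

These results settle decidability for every class of constraints in the complexity table of Manna et al., in both the acyclic and the cyclic case.

Section 2 fixes the framework and tabulates the results. Section 3 treats the decidable cases, and Section 4 proves the lower bounds. Section 5 discusses related work and what remains open.

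## 2 Framework

Values come from a countably infinite, totally ordered domain. A *schema* $\mathcal G$ is a finite set of relation names and constraints. A *database* is a set of facts. The database $D$ to be repaired is always finite, but its repairs need not be. Constraints and queries contain no constants. Constraints are of two kinds.

1. A *denial constraint* (DC) forbids a conjunction of one or more relational atoms and possibly some comparison atoms ($\neq,<,\le$). Variables may be repeated.
2. An *inclusion dependency* (IND) has the form $r[I]\subseteq s[J]$, where $I$ and $J$ are equally long lists of distinct positions.

If $d$ is the IND $r[I]\subseteq s[J]$, a fact $r(t)$ has the *demand* $(d,t[I])$. A fact $s(u)$ *meets* this demand if $u[J]=t[I]$. Thus a fact meets at most one demand per IND.

A database is *closed* if it satisfies the INDs, and *consistent* if it also satisfies the DCs. Unions and homomorphic images of closed databases are closed. In particular, every database $X$ has a largest closed subset, denoted by $\mathrm{supp}(X)$.

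A *query* $q$ is a union of conjunctive queries without comparison atoms, and $ans(q,X)$ is its set of answers on $X$. Answers are preserved by homomorphisms.

### 2.1 The two semantics and insertion-invariance

A *CM-complete repair* of $D$ is a maximal consistent subset of $D$. A *loosely-exact repair* of $D$ is a consistent database $B$ whose symmetric difference with $D$ is inclusion-minimal. Equivalently,

$$B \text{ is the only consistent database } C \text{ with } B\cap D\subseteq C\subseteq B\cup D. \tag{1}$$

Every CM-complete repair is loosely-exact. If $\mathrm{supp}(D)$ is consistent, it is the only CM-complete repair. The *consistent answers* under a semantics are the tuples that are answers on all of its repairs.

**Definition 1.** A query $q$ is *insertion-invariant*, or simply *invariant*, under $\mathcal G$ if it has the same consistent answers under both semantics on every finite database. A *counterexample* is a triple $(D,B,t)$ such that $B$ is a loosely-exact repair of $D$, $t\notin ans(q,B)$, and $t\in ans(q,A)$ for every CM-complete repair $A$ of $D$.

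A query is invariant exactly when it has no counterexample.

**Example 1** (after Chomicki and Marcinkowski 2005). Let $e(code,branch)$ have key $code$, let $b(branch)$ list the branches, and impose $e[2]\subseteq b[1]$. Consider

$$D=\{e(1,rome),\ e(1,milan),\ b(rome)\}.$$

The only CM-complete repair deletes $e(1,milan)$. Another loosely-exact repair deletes $e(1,rome)$ and inserts $b(milan)$. So the query $e(X,Y)$ is not invariant.

### 2.2 Classes of integrity constraints

A *key dependency* (KD) is a set of DCs stating that the positions $key(r)$ determine the other positions of $r$. Each relation has at most one KD. If it has none, $key(r)$ consists of all its positions. The *slot* of a fact $r(t)$ is the pair $(r,t[key(r)])$, so the KDs say that each slot holds at most one fact.

Following Manna et al. (2011), an IND $r[I]\subseteq s[J]$ is

- a *foreign key* (FK) if $J=key(s)$ as sets;
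- a *foreign superkey* if $J\supseteq key(s)$;
- *non-key-conflicting* (NKC) if $J$ is not a proper superset of $key(s)$;
- *safe* if $I\subseteq key(r)$.

Safe FKs and safe foreign superkeys are abbreviated SFK and SFSK. A set of INDs is *acyclic* if the arcs $r\to s$ that it induces form no cycle.

Table 1 summarizes the results. Both $\mathcal G$ and $q$ are part of the input.

**Table 1.** Deciding insertion-invariance.

| DCs | INDs | Acyclic INDs | Possibly cyclic INDs | Source |
|---|---|---|---|---|
| none | any | always invariant | always invariant | Manna et al. |
| any | none | always invariant | always invariant | Manna et al. |
| KD | SFK | always invariant | always invariant | Manna et al. |
| KD | FK | in PSPACE | PSPACE-complete | Theorems 1, 4 |
| KD | SFSK | in PSPACE | in PSPACE | Corollary 2 |
| KD | FK and SFSK | decidable | undecidable | Theorems 3, 4 |
| KD | NKC | decidable | undecidable | Theorems 3, 4 |
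| KD | any | decidable | undecidable | Theorems 3, 4 |
| any | any | undecidable | undecidable | Theorem 5 |

## 3 Decidable Cases

### 3.1 Invariance under KD and FK

In this subsection $\mathcal G$ contains KDs and FKs only. Each demand then asks for a particular slot, and any fact in that slot meets it. We use the following known result.

**Proposition 1** (Johnson and Klug 1984; Rosati 2011). *Given a finite database $K$, a finite set $\Delta$ of INDs, a query $q$ and a tuple $t$, write $K,\Delta\models q(t)$ if $t\in ans(q,M)$ for every $M\supseteq K$ satisfying $\Delta$. This condition is decidable in PSPACE, and it is unchanged if $M$ ranges over finite databases only.*

By the universality of the chase, $K,\Delta\models q(t)$ implies $h(t)\in ans(q,M)$ for every homomorphism $h$ from $K$ to a database $M$ satisfying $\Delta$.

**Definition 2.** A relation is *unsafe* if it is the left-hand side of an FK that is not safe. Take a copy $r'$ of each relation name $r$. The set $\Delta_{\mathcal G}$ consists of the following INDs:

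- the FKs of $\mathcal G$ and their primed copies;
- $r[key(r)]\subseteq r'[key(r)]$, for each unsafe $r$;
- $r\subseteq r'$ on all positions, for each other $r$.

Let $q'$ be the primed copy of $q$. In the $i$-th disjunct of $q$, repeatedly unify atoms that have the same slot, and read the result as a database $K_i$ with head tuple $t_i$. Then $K_i$ satisfies the KDs. Moreover, if $A$ satisfies the KDs, then $t\in ans(q,A)$ iff some homomorphism from some $K_i$ to $A$ maps $t_i$ to $t$.

**Theorem 1.** *Let $\mathcal G$ contain KDs and FKs only. A query $q$ is invariant iff $K_i,\Delta_{\mathcal G}\models q'(t_i)$ for every $i$. Hence invariance is in PSPACE for these schemas.*

*Proof.* ($\Leftarrow$) Let $B$ be a loosely-exact repair of $D$, let $t$ be a CM-complete consistent answer, and let $U=\mathrm{supp}(D)$.

We first show that every slot of $U$ is a slot of $B\cap D$. Let $F$ contain one fact of $U$ for each slot where this fails. Obtain $C$ from $B$ by adding $F$ and discarding the other facts in the slots of $F$. Then $C$ has one fact per slot, its facts come from the closed sets $B$ and $U$, and it fills all slots of both. So $C$ is consistent. Since $B\cap D\subseteq C\subseteq B\cup D$, condition (1) gives $C=B$. Thus $F\subseteq B\cap D$, which forces $F=\emptyset$.

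Now build $A$ by choosing one fact of $U$ in each slot of $U$, taking the fact of $B$ whenever it belongs to $U$. Then $A$ is consistent. It is a CM-complete repair, because every consistent subset of $D$ lies in $U$. Hence $t\in ans(q,A)$.

Let $f\in A$ belong to a relation that is not unsafe, and let $g\in B\cap D$ have the same slot. Then $g$ has the same demands as $f$, so $g\in U$ and $f=g$. Therefore $A$, together with the primed copy of $B$, satisfies $\Delta_{\mathcal G}$. Some $K_i$ maps to $A$ with $t_i\mapsto t$, so the hypothesis yields $t\in ans(q,B)$.

($\Rightarrow$) Suppose that the condition fails for $i$. By Proposition 1, some finite $M\supseteq K_i$ satisfies $\Delta_{\mathcal G}$ and has $t_i\notin ans(q',M)$. Choose one fact in each slot of the unprimed part of $M$, keeping $K_i$. This gives a finite consistent $A$ with $t_i\in ans(q,A)$. Let $N$ be the primed part of $M$ with the primes removed. Then $N$ is closed and $t_i\notin ans(q,N)$.

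Obtain $A^\circ$ from $A$ by writing distinct fresh values in all non-key positions of the facts of unsafe relations. Then chase $A^\circ$: whenever a demand asks for an empty slot, fill that slot with a fact whose non-key values are fresh. A fair, possibly infinite, sequence of such steps yields a consistent database $B$.

By the last two groups of INDs in Definition 2, $A^\circ$ has a homomorphism to $N$ that moves only fresh values. Since $N$ is closed, it extends to $B$. Hence $t_i\notin ans(q,B)$.

Let $D=A\cup A^\circ$. Each fact of $A^\circ\setminus A$ demands a slot containing a fresh value, and $D$ has no such slot. So $\mathrm{supp}(D)=A$ is the only CM-complete repair.

Finally, let $C$ be consistent with $B\cap D\subseteq C\subseteq B\cup D$. It contains $A^\circ$, so by the KDs it contains no fact of $A\setminus A^\circ$. Thus $C\subseteq B$. Each fact added by the chase is the only fact of $B$ in a slot demanded by an earlier fact, so $C=B$ by induction. Therefore $(D,B,t_i)$ is a counterexample. ∎

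**Example 2.** In Example 1, $\Delta_{\mathcal G}$ contains $e[1]\subseteq e'[1]$ and $e'[2]\subseteq b'[1]$. So the query $\exists Y\,(e(X,Y)\wedge b(Y))$ is invariant. The query $\exists Y\,(e(X_1,Y)\wedge e(X_2,Y))$ is not, since nothing forces the two primed facts to share a branch.

**Corollary 1.** *Under KDs and FKs, all queries are invariant iff all FKs are safe.*

*Proof.* Sufficiency is due to Manna et al. (2011), and also follows from Theorem 1. For necessity, let $r$ be unsafe. Fix a value $c$, and let $A$ consist of the facts $s(c,\dots,c)$ for all relations $s$. As in the last proof, $A$ is the only CM-complete repair of $A\cup A^\circ$, and some loosely-exact repair contains $A^\circ$. That repair omits $r(c,\dots,c)$, so the query that lists $r$ is not invariant. ∎

### 3.2 Invariance under KD and SFSK

In this subsection $\mathcal G$ contains KDs and SFSKs only. The demands of a fact now depend only on its slot $\kappa$. Each demand asks for a particular slot $\lambda$, written $\kappa\to\lambda$, and may prescribe values for some non-key positions of $\lambda$. All the values involved occur in $\kappa$.

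Let $reach(\kappa)$ be the finite set of slots reachable from $\kappa$, including $\kappa$. Let $req(\kappa)$ be the set of prescriptions made by the slots in $reach(\kappa)$. A fact *obeys* $\kappa$ if it carries all the values that $req(\kappa)$ prescribes for its slot. For a database $X$ satisfying the KDs,

$$X \text{ is closed iff, for each slot } \kappa \text{ of } X,\ X \text{ fills } reach(\kappa) \text{ with facts obeying } \kappa. \tag{2}$$

A slot $\kappa$ is *viable* if $req(\kappa)$ never prescribes two values for the same position of the same slot. These notions extend to sets of slots by taking the unions of $reach$ and $req$. The slots of a consistent database form a viable set.

**Definition 3.** Let $M$ be finite and consistent, and let $\kappa$ be viable. A *generic fact* for a slot in $reach(\kappa)$ has the values prescribed by $req(\kappa)$, and distinct fresh values in its other non-key positions. Obtain $M^\kappa$ from $M$ by discarding the facts that do not obey $\kappa$, and then filling each empty slot of $reach(\kappa)$ with a generic fact. The *forced insertion* of $\kappa$ into $M$ is

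$$M[\kappa]=\mathrm{supp}(M^\kappa).$$

The database $M[\kappa]$ is consistent. By (2), it contains all facts of $M^\kappa$ whose slots are in $reach(\kappa)$.

**Lemma 1.** *If $ans(q,M)\not\subseteq ans(q,M[\kappa])$, then $q$ is not invariant.*

*Proof.* Some fact of $M$ does not obey $\kappa$, since otherwise $M\subseteq M[\kappa]$. By (2), $\kappa$ is not a slot of $M$. Let $b$ be the fact of $M[\kappa]$ in slot $\kappa$, and let $D=M\cup\{b\}$. Then $D$ satisfies the KDs but, by (2), is not closed. So $M$ is its only CM-complete repair.

Let $C$ be consistent with $M[\kappa]\cap D\subseteq C\subseteq M[\kappa]\cup D$. Since $b\in C$, the database $C$ fills $reach(\kappa)$ with facts obeying $\kappa$. Hence it contains every generic fact of $M^\kappa$, which gives $M[\kappa]\subseteq C$. It also contains no discarded fact, which gives $C\subseteq\mathrm{supp}(M^\kappa)=M[\kappa]$. So $M[\kappa]$ is a loosely-exact repair of $D$. ∎

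The converse relies on the following consequence of (2). Let $X$ and $Y$ be consistent, and let $T$ be the set of slots filled in both. Then $T$ is closed under $\to$, and all facts of $X$ and $Y$ obey $T$. Hence:

$$\text{choosing in each slot of } T \text{ the fact of } X \text{ or the fact of } Y \text{ gives a consistent database.} \tag{3}$$

**Lemma 2.** *For every $D$ and every consistent $B$, there is a CM-complete repair $A$ of $D$ such that $A\cup(B\cap D)$ satisfies the KDs.*

*Proof.* Choose a CM-complete repair $A$ for which $A\cap B$ is inclusion-maximal. In each slot filled in both $A$ and $B$, select the fact of $B$ if it belongs to $D$, and the fact of $A$ otherwise. By (3), the selection is a consistent subset of $D$, and it contains $A\cap B$. It extends to a CM-complete repair. By the maximality of $A\cap B$, every selected fact of $B$ was already in $A$. ∎

**Theorem 2.** *Let $\mathcal G$ contain KDs and SFSKs only. A query $q$ is invariant iff $ans(q,M)\subseteq ans(q,M[\kappa])$ for every finite consistent $M$ and every viable slot $\kappa$.*

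*Proof.* Necessity is Lemma 1. For sufficiency, let $B$ be a loosely-exact repair of $D$, and let $t$ be a CM-complete consistent answer. Take $A$ from Lemma 2. Consider the finite consistent databases $M\subseteq A\cup B$ with $t\in ans(q,M)$, of which $A$ is one. Choose one for which $M\cap B\cap D$ is maximal. If $B\cap D\subseteq M$, then $M=B$ by (1), and we are done.

Otherwise, let $b\in(B\cap D)\setminus M$, and let $\kappa$ be its slot. Since $B$ fills $reach(\kappa)$ with facts obeying $\kappa$, a map $h$ that moves only fresh values sends each generic fact of $M^\kappa$ to the fact of $B$ in the same slot. Put $M^*=\mathrm{supp}(h(M^\kappa))$. This is a finite consistent subset of $A\cup B$ containing $h(M[\kappa])$. It has three further properties.

- We have $t\in ans(q,M^*)$, because $t\in ans(q,M[\kappa])$ by hypothesis.
- We have $b\in M^*$, because $M^*$ fills $\kappa$, and $b$ is the only fact of $A\cup B$ in that slot.
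- We have $M\cap B\subseteq M^*$. Indeed, by (3), the facts of $h(M^\kappa)$ in the slots common to $M$ and $B$ form a closed set. This set includes $M\cap B$, because facts of $B$ obey $\kappa$ and are not discarded.

This contradicts the choice of $M$. ∎

**Corollary 2.** *Under KDs and SFSKs, invariance is in PSPACE.*

*Proof.* Suppose that $t\in ans(q,M)\setminus ans(q,M[\kappa])$. Let $K\subseteq M$ be the image of a disjunct of $q$ that produces $t$, and let $T$ be the set of slots of $K$. Extend $K$ to $K^+$ by filling the other slots of $reach(T)$, using the values prescribed by $req(T)$ and distinct fresh values elsewhere. By (2), $K^+$ is consistent.

We claim that a map moving only fresh values sends each fact of $(K^+)^\kappa$ to the fact of $M^\kappa$ in the same slot. Each fresh value occurs once, so we may check the facts separately.

- A generic fact for $\kappa$ can be so mapped, since its target obeys $\kappa$.
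- Let $f\in K^+$ be a fact that is not discarded. The fact of $M$ in its slot agrees with $f$ wherever $f$ is not fresh. So that fact obeys $\kappa$ too, and it belongs to $M^\kappa$.

Images of closed sets are closed, so $K^+[\kappa]$ maps into $M[\kappa]$. Hence $t\notin ans(q,K^+[\kappa])$.

It thus suffices to enumerate, up to renaming, the images $K$ of disjuncts, with head tuples $t$, and the slots $\kappa$. These objects have polynomial size. For each choice we test whether $T$ and $\kappa$ are each viable, the facts of $K$ satisfy the KDs and obey $T$, and $t\notin ans(q,K^+[\kappa])$. The query is non-invariant iff some choice passes.

All relevant slots use values of $K$ and $\kappa$, so membership in $reach$ and $req$ is reachability among objects of polynomial size. Naming each fresh value by its slot and position, we can compute the fact of $(K^+)^\kappa$ in any slot $\mu$ in polynomial space. By (2), this fact belongs to $K^+[\kappa]$ iff all the facts in $reach(\mu)$ obey $\mu$. We then evaluate $q$ by trying all assignments of slots to its atoms. ∎

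### 3.3 Invariance under feedback-free schemas

We now allow arbitrary DCs and INDs, and restrict only how they connect the relations.

**Definition 4.** Two relation names are *neighbors* if they are equal or occur in a common DC. The *feedback graph* of $\mathcal G$ has an arc from $r$ to $s$ if some IND goes from $r$ to a neighbor of $s$. The schema is *feedback-free* if this graph is acyclic.

Feedback-free schemas have acyclic INDs. Conversely, a schema with acyclic INDs is feedback-free if each DC mentions only one relation, as KDs and functional dependencies do.

We first reduce to databases that have a single CM-complete repair, and then bound their size.

**Lemma 3.** *Let $\mathcal G$ be feedback-free. For every $D$ and every consistent $B$, there is a CM-complete repair $A$ of $D$ with $\mathrm{supp}(A\cup(B\cap D))=A$.*

*Proof.* Let $\rho(r)$ be the length of a longest path from $r$ in the feedback graph. Let $\rho^+(r)\geq\rho(r)$ be the maximum of $\rho$ over the neighbors of $r$. Facts inherit both numbers from their relation. An IND from $r$ to $s$ implies $\rho(r)>\rho^+(s)$.

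Build $A$ from the empty set in rounds $i=0,1,\dots$, each with two steps.

1. Add all facts $f\in B\cap D$ with $\rho(f)=i$ whose demands are already met.
2. Among the facts $f\in D$ with $\rho^+(f)=i$ whose demands are already met, add a maximal set that keeps the DCs satisfied.

Step 1 also keeps the DCs satisfied. A violation would involve a new fact $f$ and, since $B$ is consistent, a fact $g\notin B$. Such a $g$ was added in Step 2 of round $\rho^+(g)<i$. But the relations of $f$ and $g$ are neighbors, so $\rho^+(g)\ge\rho(f)=i$, a contradiction. Thus $A$ is consistent.

The relations that can meet the demands of a fact $f$ do not change from round $\rho(f)$ onward. Hence, if $f\in D\setminus A$ and $A$ meets all demands of $f$, then $f\notin B$ by Step 1, and $A\cup\{f\}$ violates a DC by Step 2.

Now let $C$ be closed with $A\subsetneq C\subseteq D$. A fact of $C\setminus A$ with least $\rho$ has all its demands met by $A$. So $C$ violates a DC and is not contained in $A\cup(B\cap D)$. This proves both claims. ∎

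**Lemma 4.** *Let $\mathcal G$ be feedback-free and let $q$ be non-invariant. There is a counterexample $(D_0,B_0,t)$ of size $2^{(|\mathcal G|+|q|)^{O(1)}}$ such that $\mathrm{supp}(D_0)$ is consistent.*

*Proof.* Suppose that $\mathcal G$ has $n$ relations, $m$ INDs, and at most $k$ relational atoms per DC. Put $c=(m+1)^n$. As the INDs are acyclic, each fact of a closed database lies in a closed subset of size at most $c$.

Take a counterexample $(D,B,t)$, put $S=B\cap D$, and take $A$ from Lemma 3. Choose a closed $A_0\subseteq A$ with $t\in ans(q,A_0)$ and $|A_0|\le c|q|$. Let $X=A_0\setminus B$. Our aim is to retain a small part of $S$ that still keeps $X$ out of the repair.

*Step 1: most of $B$ is forced.* At most $m|X|$ demands of facts of $B$ are met by $X$. Choose a closed $Z\subseteq B$ that meets all of them, with $|Z|\le cm|X|$. Put $P=B\setminus Z$.

Let $C$ be closed with $S\subseteq C\subseteq B\cup X$. By the choice of $Z$, the set $(C\cap B)\cup Z$ is closed. It lies between $S$ and $B$, so it equals $B$ by (1). Hence $P\subseteq C$.

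It follows that, for each $g\in P$, the set $\mathrm{supp}((B\cup X)\setminus\{g\})$ omits some $s_g\in S$. In other words,

$$\text{every closed subset of } B\cup X \text{ that contains } s_g \text{ contains } g. \tag{4}$$

*Step 2: a small sample of $P$.* Let $W\subseteq P$ consist of the following facts.

- (a) For each $Y\subseteq X\cup Z$ with $|Y|\le k$ such that $Y\cup P$ violates a DC, at most $k$ facts of $P$ that violate a DC together with $Y$.
- (b) For each demand that is met by $Z$ and belongs to some fact of $P$, one fact of $P$ with this demand.

Then $|W|\le k(|X|+|Z|+1)^k+m|Z|$. Define

$$S_0=(S\cap(A_0\cup Z))\cup\{s_g: g\in W\},\qquad D_0=X\cup S_0.$$

Let $B_0$ be an inclusion-minimal closed set with $S_0\subseteq B_0\subseteq B$, chosen with $|B_0|\le c|S_0|$. All these sizes are within the stated bound.

*Step 3: verification.* We have $A_0\subseteq D_0\subseteq A\cup S$, so $A_0\subseteq\mathrm{supp}(D_0)\subseteq A$. Hence $\mathrm{supp}(D_0)$ is consistent and has the answer $t$. Also, $B_0$ is consistent and $t\notin ans(q,B_0)$, since $B_0\subseteq B$.

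It remains to check (1) for $B_0$ and $D_0$. Note that $B_0\cap D_0=S_0$. Let $C$ be consistent with $S_0\subseteq C\subseteq B_0\cup X$. By (4), $W\subseteq C$. We claim that $C\cup P$ is consistent.

- If it violated a DC, the facts of the violation outside $P$ would form a set $Y\subseteq C$ as in (a). Then $Y\cup W\subseteq C$ would violate a DC.
- A demand of a fact of $P$ is met by $P$ or by $Z$. In the second case, by (b), some fact of $C$ has the same demand, so $C$ meets it.

Moreover $S\subseteq C\cup P\subseteq B\cup D$, so $C\cup P=B$ by (1). Thus $C\cap X=\emptyset$ and $C\subseteq B_0$. The minimality of $B_0$ gives $C=B_0$. ∎

**Theorem 3.** *For feedback-free schemas, and in particular for KDs with acyclic INDs, invariance is decidable. Its complement is in $\mathrm{NEXP}^{\mathrm{NP}}$.*

*Proof.* Guess $(D_0,B_0,t)$ within the bound of Lemma 4; only the relative order of the values matters. Check in exponential time that $\mathrm{supp}(D_0)$ and $B_0$ are consistent, and that $t$ is an answer on the former but not on the latter. Then check (1) by a universal guess of $C$. ∎

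## 4 Lower Bounds and Undecidability

### 4.1 KD and cyclic INDs

**Lemma 5.** *Let $\mathcal H$ be a schema with KDs and INDs, and let $\sigma$ be an IND over its relations. In polynomial time, one can extend $\mathcal H$ by three relations, one KD and two FKs, and build a query that is invariant iff $\sigma$ holds in every finite database consistent with $\mathcal H$.*

*Proof.* Let $\sigma$ be $r[I]\subseteq s[J]$. Add a relation $o$ of arity $|J|$, a binary relation $u$ with key $\{1\}$, and a unary relation $v$. Add the FKs $s[J]\subseteq o[1,\dots,|J|]$ and $u[2]\subseteq v[1]$. Let $r_I(\bar x)$ be the conjunctive query that projects $r$ on $I$, and put

$$q(\bar x)=\big(r_I(\bar x)\wedge\exists z\,u(z,z)\big)\ \vee\ o(\bar x).$$

Suppose that $\sigma$ holds in all finite databases consistent with $\mathcal H$. CM-complete repairs are finite, so each CM-complete consistent answer $t$ on $D$ satisfies $o(t)\in D$. Adding an $o$-fact never destroys consistency. By (1), every loosely-exact repair contains $o(t)$. Hence $q$ is invariant.

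Conversely, let a finite $F$ be consistent with $\mathcal H$, and let $t$ occur in its projection $r[I]$ but not in $s[J]$. Extend $F$ to $F'$ by setting $o=s[J]$. For values $a\neq b$, let

$$D=F'\cup\{u(a,a),\,u(a,b),\,v(a)\}.$$

The only CM-complete repair is $D\setminus\{u(a,b)\}$, and it has the answer $t$. The database $F'\cup\{u(a,b),v(a),v(b)\}$ is a loosely-exact repair without that answer. ∎

We use two classical results. Finite implication of an IND by INDs is PSPACE-complete (Casanova et al. 1984). Finite implication of an IND by functional dependencies (FDs) and INDs is undecidable (Chandra and Vardi 1985; Mitchell 1983; see Abiteboul et al. 1995, Section 9.2).

**Theorem 4.** *With possibly cyclic INDs, invariance is*

1. *PSPACE-complete under KDs and FKs;*
2. *undecidable under KDs and INDs each of which is an FK or an SFSK;*
3. *undecidable under KDs and NKC INDs.*

*Proof.* By Lemma 5, it suffices to express the premises of these implication problems in the required class. We may use auxiliary relations, provided that the finite models, restricted to the original relations, stay the same. The original relations receive no KD.

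(1) Replace $r[I]\subseteq s[J]$ by the FKs $r[I]\subseteq\hat s[J]$ and $\hat s\subseteq s$, where $\hat s$ is a new copy of $s$ with key $J$. They imply the original IND. Conversely, a model of that IND is expanded by choosing one $s$-fact for each value of $s[J]$. Membership in PSPACE is Theorem 1.

(2) Treat the INDs as in (1). For an FD $I\to j$ on $r$, with $j\notin I$, put $\ell=|I|$. Take a new relation $f$ of arity $\ell+1$ with key $\{1,\dots,\ell\}$. The SFSK $r[I,j]\subseteq f[1,\dots,\ell+1]$ can be satisfied exactly when the FD holds.

(3) The original INDs are already NKC. We may assume that the FDs have nonempty left-hand sides. Otherwise, add a new column to every relation, to both sides of every IND including $\sigma$, and to the left-hand side of every FD. Models become families of the old models indexed by that column, so finite implication is unchanged.

For an FD $I\to j$ as above, take a new relation $g$ of arity $2\ell+1$ with key $\{1,\dots,\ell\}$, and the NKC INDs

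$$g[1,\dots,\ell]\subseteq r[I],\qquad r[I,j]\subseteq g[\ell+1,\dots,2\ell+1].$$

In a finite database they give $|r[I,j]|\le|g|\le|r[I]|$, which implies the FD. Conversely, if the FD holds, let $g$ consist of the tuples $(t[I],t[I],t[j])$ for the facts $r(t)$. ∎

### 4.2 DC and a single IND

Theorem 4 inherits its undecidability from reasoning about cyclic INDs. The next result does not. In its schemas, a loosely-exact repair inserts at most one fact for each fact of $D$, so CQA is decidable under both semantics by enumeration.

The idea is as follows. A repair can falsify the query only by keeping certain facts, each of which has a demand. A loosely-exact repair can meet these demands with neutral inserted facts. A CM-complete repair must use facts of $D$, and this forces it to choose a two-coloring. The DCs make such a coloring impossible exactly when a counter machine halts.

**Theorem 5.** *Invariance of the fixed Boolean query*

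$$q=\exists x,y,z\ \big(w(x,x,z)\wedge w(x,y,x)\big)$$

*is undecidable for schemas with two relations $p$ and $w$, the KD $key(p)=\{1\}$, the single IND $p[1]\subseteq w[1]$, and further DCs without comparison atoms. The arity of $p$ is part of the input.*

*Proof.* Let $\Pi$ be a deterministic two-counter machine with instructions $1,\dots,n$. Each instruction $i<n$ either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if it is not. Instruction $n$ halts. It is undecidable whether the run from configuration $(1,0,0)$ halts (Minsky 1967). We build a schema under which $q$ is invariant iff this run does not halt.

**The schema.** The relation $p$ has three ordinary positions, followed by one position for each *tag* in $\{\mathsf{zero},\mathsf{succ},1,\dots,n\}$. A $p$-fact *has* a tag if it repeats its key value in the position of that tag.

Below, each underscore and each unspecified position holds a new variable. Write $p_\tau(x,a,b)$ for a $p$-atom that begins with $x,a,b$ and has tag $\tau$. Write $red(x)$ for $w(x,x,\_)$ and $blue(x)$ for $w(x,\_,x)$. The DCs forbid the following conjunctions.

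- **(D1)** The atom $w(x,x,x)$, and each $p$-atom with two different tags.
- **(D2)** $p(x,\_,\dots,\_)\wedge red(x)\wedge blue(x)$.
- **(D3)** $p_1(x,a,a)\wedge p_{\mathsf{zero}}(a,\_,\_)\wedge blue(x)$.
- **(D4)** $p_n(x,\_,\_)\wedge red(x)$.
- **(D5)** For each transition from instruction $i$ to instruction $j$ that acts on the first counter,
$$p_i(x,a,b)\wedge red(x)\wedge\theta\wedge p_j(x',a',b)\wedge blue(x').$$
For an increment, $\theta$ is $p_{\mathsf{succ}}(a',a,\_)$. For a decrement, $\theta$ is $p_{\mathsf{succ}}(a,a',\_)$. For a zero branch, $\theta$ is $p_{\mathsf{zero}}(a,\_,\_)$ and $a'$ is the variable $a$. Transitions on the second counter are treated symmetrically.

Call a value $x$ *contested* in $D$ if $D$ contains facts $w(x,x,z)$ and $w(x,y,x)$ with $y\ne x$ and $z\ne x$.

**Claim.** *If a repair $R$ of $D$, under either semantics, falsifies $q$, then $R$ contains a $p$-fact with key $x$ for every contested $x$.*

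Indeed, $R$ omits one of the two facts that make $x$ contested, say $f$. By (1), $R\cup\{f\}$ is inconsistent. It satisfies the IND, the KD and (D1), so it violates one of (D2)–(D5) through $f$. In each of these DCs, the first variable of every $w$-atom is the key of a $p$-atom. This proves the claim.

**If $\Pi$ halts, then $q$ is not invariant.** Let the run consist of the configurations $(i_h,\alpha_h,\beta_h)$ for $h=0,\dots,T$. Take distinct values $e,\nu_0,\dots,\nu_T,x_0,\dots,x_T$. Let $K$ consist of the facts

$$p_{\mathsf{zero}}(\nu_0,e,e),\qquad p_{\mathsf{succ}}(\nu_{h+1},\nu_h,e)\ \ (h<T),\qquad p_{i_h}(x_h,\nu_{\alpha_h},\nu_{\beta_h})\ \ (h\le T),$$

with $e$ in all unused tag positions. Obtain $D$ from $K$ by adding $w(x,x,e)$ and $w(x,e,x)$ for every key $x$ of $K$.

Suppose that a CM-complete repair falsifies $q$. By the claim it contains $K$, so by the IND each $x_h$ is red or blue in it. By (D3), $x_0$ is red. By (D5) and induction, every $x_h$ is red. This violates (D4). Hence $q$ holds in every CM-complete repair.

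On the other hand, $C=K\cup\{w(x,e,e): x\text{ is a key of }K\}$ is consistent, since no value is red or blue in it. As $C$ is finite, there is a loosely-exact repair $B$ whose symmetric difference with $D$ is contained in that of $C$. Then $K\subseteq B\subseteq C\cup D$. Every $w$-fact of $B$ begins with a key of $K$, so $B$ falsifies $q$ by (D2).

**If $\Pi$ does not halt, then $q$ is invariant.** Let $D$ be any finite database with a loosely-exact repair $B$ that falsifies $q$. We construct a CM-complete repair that also falsifies $q$.

Let $K$ be the set of $p$-facts of $B$ whose keys are contested. By the claim, every contested value is a key of $K$. Removing a $p$-fact preserves consistency, so $K\subseteq D$ by (1).

Say that a value $a$ *denotes* $0$ if $K$ has a fact $p_{\mathsf{zero}}(a,\_,\_)$. Say that $a$ denotes $\alpha+1$ if $K$ has a fact $p_{\mathsf{succ}}(a,a',\_)$ where $a'$ denotes $\alpha$. By the KD and (D1), each value is the key of at most one fact of $K$, and that fact has at most one tag. So each value denotes at most one number.

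Call $x$ *reached* if $K$ has a fact $p_i(x,a,b)$ such that $a$ and $b$ denote numbers $\alpha$ and $\beta$, and $(i,\alpha,\beta)$ occurs in the run of $\Pi$. Obtain $A_0$ from $K$ by adding one fact of $D$ for each contested $x$:

- a fact $w(x,x,z)$ with $z\neq x$, if $x$ is reached;
- a fact $w(x,y,x)$ with $y\ne x$, otherwise.

In $A_0$, the reached keys are red only, and the other keys are blue only. The IND, the KD, (D1) and (D2) clearly hold. The remaining DCs hold as well.

- For (D3), its two $p$-atoms make $x$ reached, so $x$ is not blue.
- For (D4), no key with tag $n$ is reached, since the run does not halt.
- For (D5), suppose that $x$ is red. Then $a$ and $b$ denote the counters of a configuration $(i,\alpha,\beta)$ of the run. For an increment, $\theta$ makes $a'$ denote $\alpha+1$. For a decrement, it implies that $\alpha>0$ and that $a'$ denotes $\alpha-1$. For a zero branch, it implies $\alpha=0$. In each case $p_j(x',a',b)$ describes the next configuration of the run. So $x'$ is reached, and is not blue. The second counter is symmetric.

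Thus $A_0$ is a consistent subset of $D$, and it extends to a CM-complete repair $A$. If $A$ satisfied $q$ at a value $x$, then $x$ would be contested, by (D1). So $A$ would contain a $p$-fact with key $x$, violating (D2). Hence $A$ falsifies $q$. ∎

**Corollary 3.** *For the schemas of Theorem 5, no computable function of the schema bounds the size of a smallest counterexample.*

*Proof.* Given such a bound, we could decide invariance by computing both kinds of consistent answers on all databases within the bound, up to renaming. ∎

The only cycle in the feedback graph of these schemas is a loop on $p$. So Theorem 3 already fails when one loop is allowed.

## 5 Related work and concluding remarks

Repairs that minimize the symmetric difference go back to Arenas et al. (1999), and Calì et al. (2003) studied them under keys and INDs. Chomicki and Marcinkowski (2005) introduced the deletion-only semantics and showed by example that it gives more answers. They also observed that, under primary and foreign keys, its repairs are obtained by repairing the INDs first and the keys second. We use this observation in Theorem 1. The layered construction of Lemma 3 is in the spirit of their treatment of FDs with acyclic INDs. Closed subsets of bounded size, which we use in Lemma 4, were used for repair checking by Afrati and Kolaitis (2009).

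The closest work is that of Manna et al. (2011), who introduced SFSKs and gave the four sufficient conditions recalled in the introduction. Ten Cate et al. (2012) showed that deletions also suffice for local-as-view dependencies on their own, which generalize INDs. These conditions concern all queries at once. Theorems 1 and 2 give necessary and sufficient conditions for individual queries, on schemas where the two semantics differ in general.

Hannula and Wijsen (2022) classify the first-order rewritability of loosely-exact CQA for self-join-free conjunctive queries, under primary keys and unary foreign keys that the query itself satisfies. Their notion of *obedience* replaces non-key terms of an atom by fresh variables and tests an entailment. It is the nearest precedent for the test in Theorem 1. That test serves a different purpose, and it allows unions, self-joins and composite foreign keys.

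We claim no novelty for the encodings of dependencies in Theorem 4. Similar translations and counting arguments are standard in reasoning about keys and INDs (Casanova et al. 1984; Calì et al. 2003; Rosati 2011). Likewise, the coloring in Theorem 5 simulates recursion in the presence of a functional dependency, a known source of undecidability (Abiteboul and Hull 1988). What is new there is that comparing the two semantics produces this recursion, although neither the query nor the constraints are recursive.

Two questions remain open. We have not proved matching lower bounds for Corollary 2 or Theorem 3. Also, some schemas with acyclic INDs have a cyclic feedback graph even though no DC mentions both a relation and one of its descendants under the INDs. We do not know whether invariance is decidable for them.
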